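\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumerate}

\numberwithin{equation}{section}
\swapnumbers

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact recovery of the hidden species in a partially observed stochastic reaction--diffusion system}
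\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two coupled reaction--diffusion equations with independent additive noises on the $d$-dimensional torus. One field is observed for a finite time and the other is hidden. Suppose that $d\ge2$, that the reaction terms are analytic, and that the reaction term of the observed species is not a sum of a function of each species. We prove that, up to symmetries, the observed field then determines the hidden field without error, along with its diffusivity and both reaction terms modulo constants. In the plane the condition on the reaction term is also necessary, and for $d=1$ recovery is never possible. For continuous but non-differentiable fields we determine the optimal rate of recovery from finitely many Fourier modes.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the system of stochastic partial differential equations (SPDEs)
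\begin{subequations}\label{eq:system}
\begin{align}
dX_t&=\bigl(-AX_t+f(X_t,Y_t)\bigr)dt+A^{-\gamma}dW^X_t,\label{eq:X}\\
dY_t&=\bigl(-\nu AY_t+g(X_t,Y_t)\bigr)dt+A^{-\gamma}dW^Y_t\label{eq:Y}
\end{align}
\end{subequations}
on the torus $\T^d$. Here $A=1-\Delta$, $\nu>0$, the functions $f$ and $g$ act pointwise, and $W^X,W^Y$ are independent cylindrical Brownian motions. The constant in $A$ can be absorbed into $f$ and $g$. The statistician sees the path $X^T$ of the first component up to a fixed time $T$ and has no measurements of $Y$. This is the usual situation for activator--inhibitor and activator--substrate models of pattern formation \citep{Murray2003}. We ask how much of the hidden field, and of the equation that it solves, can be learned from $X^T$.

For a fully observed linear equation, \citet{HR1995} showed that a coefficient of order zero is identifiable in finite time exactly when $d\ge2$. Time-dependent coefficients are treated by \citet{HL2000}, local measurements by \citet{AR2021} and \citet{ATW2024}, and nonlinear reaction terms under small diffusivity by \citet{GR2023}. For systems with a hidden inhibitor, \citet{PFABS2021} and \citet{ABJR2022} estimate the diffusivity of the observed species. Identifiability of partially observed equations in finite dimensions is studied by \citet{Browning2025}.

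Our starting point is the work of \citet{GG2026}. They take the linear system $f=ax+\vartheta y$, $g=bx+cy$ as an idealisation of the nonlinear one and quantify the information that is lost by hiding $Y$. For $d=1$ they find that the $k$-th Fourier mode carries Fisher information $O(k^{-6})$ about $\vartheta$, so that all modes together carry only a finite amount per unit time. The use of infinitely many modes is left open there.

We show that for $d\ge2$ nonlinear systems behave quite differently from this idealisation. Call $f$ \emph{additive} if $\partial_x\partial_yf\equiv0$. If $(f,g)$ is analytic without symmetries and $f$ is not additive, then $Y^T$ is a measurable function of $X^T$ for every $T>0$ (Theorem~\ref{thm:recovery}). The optimal filter is therefore a point mass, although $Y$ has its own noise and enters \eqref{eq:X} only through the drift. Moreover, $X^T$ determines $\nu$, and it determines $(f,g)$ up to additive constants and the substitutions $y\mapsto\pm y+c$. This covers the Brusselator, Schnakenberg, Gray--Scott and Lotka--Volterra kinetics.

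Theorem~\ref{thm:hidden} is the converse. Recovery fails for every $f$ if $d=1$, for every additive $f$ if $d=2$, and for $f=a(x)+\vartheta y$ if $d\le5$. In the plane, additivity is thus the exact obstruction. Theorem~\ref{thm:rate} gives matching upper and lower bounds for the reconstruction of $Y$ from finitely many modes of $X$. Theorem~\ref{thm:white} extends exact recovery to renormalised planar equations with space-time white noise.

Without noise, one can read $f(X,Y)$ off the first equation, and this is exploited in inverse problems, for example by \citet{LYC2026}. The noise destroys that argument. We recover the field $\partial_xf(X,Y)$ instead, which acts as a random coefficient of order zero on the high frequencies of $X$. A signal is known to be revealed when it enters the amplitude of the observation noise \citep{CKX2009}, but here the amplitude is constant. \citet{RvH2015} describe a different phase transition in infinite-dimensional filtering, which concerns filter stability.

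Several tools are borrowed. We split off the Gaussian part of the solution as in \citet{DPD2003} and \citet{CGH2011}, and we use a pointwise form of the paralinearisation of \citet{Bony1981}. The converse rests on a truncated second moment argument of the kind used for Gaussian multiplicative chaos and random shifts \citep{Kahane1985,Shamov2016}. The lower bound shifts only the low modes of the noise, a device from the ergodic theory of SPDEs \citep{EMS2001}.

Section~\ref{sec:setup} contains the setting and the two high-frequency limits on which the reconstruction is based. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:perspectives} lists the questions that remain open, and the proofs for Section~\ref{sec:setup} are collected in Appendix~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:setup}

In this section we show how the Jacobian of the reaction term along the solution is encoded in the fine structure of the solution.

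\subsection{Setting}

Let $\T^d=(\R/2\pi\mathbb Z)^d$. The eigenvalues of $A$ are $\lambda_k=1+|k|^2$, $k\in\mathbb Z^d$, and we put
\[
\Lambda_N\coloneqq\sum_{|k|\le N}\lambda_k^{-1}\asymp
\begin{cases}1,&d=1,\\ \log N,&d=2,\\ N^{d-2},&d\ge3.\end{cases}
\]
We write $Z=(Z^1,Z^2)=(X,Y)$, $F=(F_1,F_2)=(f,g)$, $W=(W^1,W^2)=(W^X,W^Y)$ and $(\nu_1,\nu_2)=(1,\nu)$. The H\"older and Sobolev spaces on $\T^d$ are $C^\beta$ and $H^\sigma$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\T^d)$. Integrals over time and space are written $\iint$, and $\|\cdot\|_2$ is the norm of $L^2([0,T]\times\T^d)$. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives. Constants $C$ may vary between occurrences and do not depend on frequencies or bandwidths.

\begin{assumption}\label{ass:main}
The map $F\colon\R^2\to\R^2$ is smooth, the initial value $Z_0$ is smooth and deterministic, $\gamma\ge0$, and
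\[
\alpha\coloneqq2\gamma+1-d/2>0 .
\]
\end{assumption}

This assumption is in force everywhere except in Theorem~\ref{thm:white}. The number $\alpha$ is the spatial regularity of the solution, and we often use $4\gamma=2\alpha+d-2$. Let
\begin{equation}\label{eq:split}
\bar Z^i_t\coloneqq\int_0^te^{-\nu_i(t-s)A}A^{-\gamma}dW^i_s,\qquad R\coloneqq Z-\bar Z,\qquad\text{so that}\quad \partial_tR^i=-\nu_iAR^i+F_i(\bar Z+R).
\end{equation}
The field $\bar Z=(\bar X,\bar Y)$ is continuous. Hence the equation for $R$ has a unique continuous mild solution, path by path, up to an explosion time $\zeta\in(0,\infty]$. By $X^T$ and $Y^T$ we mean the paths on $[0,T\wedge\zeta)$.

Let $\zeta_M$ be the first time at which $\|Z_t\|_\infty\ge M$, so that $\zeta_M\uparrow\zeta$. Up to $\zeta_M$ the solution does not change if $F$ is replaced by an element of $C_b^\infty$ that agrees with $F$ on the ball of radius $M$. We refer to this replacement as localisation.

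\begin{lemma}\label{lem:reg}
Let $F\in C_b^\infty$ and $0<\beta<\alpha$. Then $\sup_{t\le T}(\|\bar Z_t\|_{C^\beta}+\|R_t\|_{C^{\beta+2}})$ has finite moments of all orders. If $\alpha<1$, then for every $p<\infty$ and $s,t\le T$,
\begin{equation}\label{eq:holder}
\|Z_t(\xi)-Z_s(\eta)\|_{L^p(\Prob)}\le C\bigl(|t-s|^{1/2}+|\xi-\eta|\bigr)^\alpha .
\end{equation}
\end{lemma}

\subsection{Covariation at small scales}

A \emph{kernel} is a real, even, non-zero Schwartz function $K$ on $\R^d$ whose integral against every polynomial of degree at most $\alpha+d+2$ vanishes. Viewing functions on $\T^d$ as periodic, we set
\[
K_ju(\xi)\coloneqq\int_{\R^d}2^{jd}K(2^j\eta)u(\xi-\eta)d\eta .
\]
This is the Fourier multiplier $\hat K(2^{-j}k)$. By Taylor's formula, $\|K_ju\|_\infty\le C2^{-j\beta}\|u\|_{C^\beta}$ for $0<\beta\le\alpha+2$. We will use kernels with compact support and kernels for which $\hat K$ has compact support.

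We also fix an even smooth function $\hat\kappa\colon\R^d\to[0,1]$ that equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. The multiplier $\hat\kappa(k/L)$ is denoted by $S_L$. It is the convolution with $\kappa_L=L^d\kappa(L\,\cdot)$, where $\kappa$ is a Schwartz function with integral one whose higher moments vanish.

\begin{lemma}\label{lem:lin}
Let $\beta\in(0,\alpha)$ be non-integer, $h\in C^\infty(\R^n)$ and $u\in C^\beta(\T^d;\R^n)$. Then
\[
\|K_jh(u)-\nabla h(u)\cdot K_ju\|_\infty\le C2^{-j(\beta+\beta\wedge1)},
\]
where $C$ depends on $u$ only through an upper bound for $\|u\|_{C^\beta}$.
\end{lemma}

For a lag $\tau\in\{0,1\}$ define
\[
\rho_j(\nu,\tau)\coloneqq\frac{2^{2\alpha j}}{2\nu(2\pi)^d}\sum_k\frac{\hat K(2^{-j}k)^2e^{-\nu\tau4^{-j}\lambda_k}}{\lambda_k^{2\gamma+1}},\qquad
\rho(\nu,\tau)\coloneqq\frac1{2\nu(2\pi)^d}\int_{\R^d}\frac{\hat K(\omega)^2e^{-\nu\tau|\omega|^2}}{|\omega|^{2\alpha+d}}d\omega .
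\]
Since $4\gamma+2=2\alpha+d$, approximation by Riemann sums gives $\rho_j\to\rho\in(0,\infty)$. The ratio $\rho(\nu,1)/\rho(\nu,0)$ is strictly decreasing in $\nu$.

\begin{lemma}\label{lem:gauss}
We have $\E[(K_j\bar Z^i_t(\xi))^2]\le C2^{-2\alpha j}$. Let $t_1>0$ and put
\[
\chi_j^{il\tau}(t,\xi)\coloneqq2^{2\alpha j}K_j\bar Z^i_t(\xi)\,K_j\bar Z^l_{t-\tau4^{-j}}(\xi).
\]
For all large $j$ and all deterministic $\varphi$ supported in $[t_1,T]\times\T^d$,
\[
\Bigl\|\iint\varphi\bigl(\chi_j^{il\tau}-\delta_{il}\rho_j(\nu_i,\tau)\bigr)\Bigr\|_{L^2(\Prob)}\le C2^{-j(d+2)/2}\|\varphi\|_2 .
\]
\end{lemma}

For continuous fields $U,V$, we write $[U,V]_\tau$ for the continuous field, if there is one, such that
\[
\lim_{j\to\infty}2^{2\alpha j}\iint\varphi(t,\xi)\,K_jU_t(\xi)\,K_jV_{t-\tau4^{-j}}(\xi)=\iint\varphi\,[U,V]_\tau
\]
for all $\varphi\in C_c((0,\zeta)\times\T^d)$. If $K$ has compact support, the restriction of $[U,V]_\tau$ to an open set depends only on the restrictions of $U$ and $V$ to that set.

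\begin{proposition}\label{prop:cov}
Almost surely, simultaneously for all $h_1,h_2\in C^\infty(\R^2)$ and $\tau\in\{0,1\}$,
\[
[h_1(Z),h_2(Z)]_\tau=\rho(1,\tau)\,\partial_xh_1(Z)\partial_xh_2(Z)+\rho(\nu,\tau)\,\partial_yh_1(Z)\partial_yh_2(Z).
\]
On the same event, if $h$ is smooth and $h(Z)$ vanishes on an open subset of $(0,\zeta)\times\T^d$, then $\partial_x^r\partial_y^sh(Z)$ vanishes on that set for all $r,s\ge0$.
\end{proposition}

\subsection{The Jacobian along the solution}

The field $F_i(Z)$ is not observed, but the equation provides a noisy version of it. For $\varphi\in C_c^\infty((0,T)\times\T^d)$ we therefore define, on $\{\zeta>T\}$, the It\^o integral
\[
D_j^{il}(\varphi)\coloneqq\frac{2^{2\alpha j}}{\rho_j(\nu_l,0)}\int_0^T\bigl\langle\varphi_tK_jZ^l_t,\,K_j(dZ^i_t+\nu_iAZ^i_tdt)\bigr\rangle .
\]
Inserting \eqref{eq:system} gives
\begin{equation}\label{eq:decomp}
D_j^{il}(\varphi)=\frac{2^{2\alpha j}}{\rho_j(\nu_l,0)}\iint\varphi\,K_jZ^l\,K_jF_i(Z)+M_j^{il}(\varphi),
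\end{equation}
where $M_j^{il}(\varphi)$ is a stochastic integral against $W^i$. Let $J=\lfloor\log_2N\rfloor$. We put $\mathcal J_N=\{j:J/2<j\le J\}$ if $d=2$ and $\mathcal J_N=\{J\}$ if $d\ge3$. The averages of $D_j^{il}$ and $M_j^{il}$ over $j\in\mathcal J_N$ are denoted by $\hat D_N^{il}$ and $\hat M_N^{il}$.

\begin{proposition}\label{prop:jac}
Let $d\ge2$. If $F\in C_b^\infty$, then
\begin{equation}\label{eq:mart}
\E\bigl[\hat M_N^{il}(\varphi)^2\bigr]\le C\Lambda_N^{-1}\|\varphi\|_2^2 .
\end{equation}
For every smooth $F$, almost surely on $\{\zeta>T\}$ and along $N=2^{n^2}$, $n\to\infty$,
\[
\hat D_N^{il}(\varphi)\to\iint\varphi\,\partial_lF_i(Z).
\]
\end{proposition}

The statistic $\hat D_N^{11}$ is computed from $X$ alone and does not involve $f$, $g$ or $\nu$. Thus the field $\partial_xf(X,Y)$ is observable whenever $d\ge2$.

\section{Main Results}\label{sec:main}

Let $\mathcal I$ be the group of maps $\iota(x,y)=(x,\pm y+c)$, $c\in\R$, and let $\iota'=\operatorname{diag}(1,\pm1)$ be the linear part of $\iota$. We say that $\iota\in\mathcal I$ \emph{links} $F$ to $\tilde F$ if $\tilde F\circ\iota-\iota'F$ is constant. A \emph{symmetry} of $F$ is an element that links $F$ to itself.

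\begin{theorem}\label{thm:recovery}
Let $d\ge2$ and let $F$ be real analytic with $\partial_x\partial_yf\not\equiv0$. Let $\tilde Z=(\tilde X,\tilde Y)$ solve a second system \eqref{eq:system} with the same $\gamma$, a real analytic reaction term $\tilde F$, diffusivity $\tilde\nu$, any smooth initial value, and explosion time $\tilde\zeta$.
\begin{enumerate}[(i)]
\item Under any coupling of $Z$ and $\tilde Z$, the following holds almost surely. If $X=\tilde X$ on a non-empty open set $O\subset(0,\zeta\wedge\tilde\zeta)\times\T^d$, then $\nu=\tilde\nu$. Moreover, every point of an open dense subset of $O$ has a neighbourhood on which $\tilde Z=\iota(Z)$ for some $\iota$ that links $F$ to $\tilde F$.
\item If the identity is the only symmetry of $F$, then for every $T>0$ there is a measurable map $\Psi_T$ with $Y^T=\Psi_T(X^T)$ almost surely.
\item For every $T>0$, the laws of $X^T$ and $\tilde X^T$ are mutually singular unless $\nu=\tilde\nu$ and some $\iota\in\mathcal I$ links $F$ to $\tilde F$.
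\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}[(i)]
\item The exception in part (iii) is unavoidable. If $\iota$ links $F$ to $\tilde F$, $\nu=\tilde\nu$ and $\tilde Z_0=\iota(Z_0)$, then the equations for $\iota(Z)$ and $\tilde Z$ differ by a constant drift. Their laws are equivalent by the Cameron--Martin theorem.
\item Suppose that $f(x,y)=a(x)+p(x)y$ with $p$ non-constant. Then $F$ has no non-trivial symmetry, whatever $g$ is. The Brusselator, Schnakenberg and Gray--Scott models have $p(x)=x^2$, and the Lotka--Volterra model has $p$ linear. By Proposition~\ref{prop:cov} and analyticity, $\{p'(X)\ne0\}$ is dense, and on this set
\[
Y=\frac{\partial_xf(X,Y)-a'(X)}{p'(X)} .
\]
The reconstruction uses neither $g$, $\nu$ nor $Y_0$. When $f$ is known, hiding $Y$ therefore loses no information about the hidden equation.
\end{enumerate}
\end{remark}

We turn to the converse. Given a smooth function $a$, let $X^\circ$ solve the equation without a hidden species,
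\begin{equation}\label{eq:auto}
dX^\circ_t=\bigl(-AX^\circ_t+a(X^\circ_t)\bigr)dt+A^{-\gamma}dW_t^X,\qquad X_0^\circ=X_0 .
\end{equation}

\begin{theorem}\label{thm:hidden}
Let $g$ and $\nu$ be arbitrary and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $d=1$, in which case we put $a=0$;
\item $d=2$ and $f(x,y)=a(x)+q(y)$;
\item $d\le5$ and $f(x,y)=a(x)+\vartheta y$ with $\vartheta\in\R$.
\end{enumerate}
Then $\Prob(X^T\in\cdot\,,\,\zeta>T)$ is absolutely continuous with respect to the law of $(X^\circ)^T$. Moreover, $\Prob(Y^T=\Psi(X^T),\,\zeta>T)=0$ for every measurable map $\Psi$.
\end{theorem}

Case (c) contains the FitzHugh--Nagumo system and the linear kinetics of \citet{GG2026}. The bound $d\le5$ is the condition $\sum_k\lambda_k^{-3}<\infty$, and $\lambda_k^{-3}$ corresponds to their Fisher information per mode. Since $\Prob(\zeta>T)>0$ for small $T$, the two theorems give a dichotomy in the plane.

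\begin{corollary}\label{cor:plane}
Let $d=2$ and let $F$ be real analytic without non-trivial symmetries. Then $Y^T$ is almost surely a measurable function of $X^T$ for all $T>0$ if and only if $f$ is not additive.
\end{corollary}

Next, suppose that only the Fourier modes $|k|\le N$ of $X^T$ are observed. Let $\mathcal E_N$ be the set of real-valued measurable functions of these data. Fix $t_0\in(0,T]$ and $\xi_0\in\T^d$, and put
\[
r_N\coloneqq\Lambda_N^{-\alpha/(2\alpha+d+2)} .
\]

\begin{theorem}\label{thm:rate}
Let $d\ge2$, $\alpha\in(0,1)$, and let $F$ be smooth.
\begin{enumerate}[(i)]
\item Let $I\subset\R$ be an open set such that $\partial_x\partial_yf$ has no zero in $I\times\R$. There are estimators $\hat Y_N\in\mathcal E_N$, which use the data only up to time $t_0$ and do not depend on $g$, $\nu$ or $Y_0$, such that
\[
\lim_{c\to\infty}\limsup_{N\to\infty}\Prob\bigl(|\hat Y_N-Y_{t_0}(\xi_0)|>c\,r_N,\ X_{t_0}(\xi_0)\in I,\ \zeta>T\bigr)=0 .
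\]
\item No estimator is faster, even if all coefficients and the initial value are known:
\[
\lim_{c\to0}\limsup_{N\to\infty}\sup_{\hat Y\in\mathcal E_N}\Prob\bigl(|\hat Y-Y_{t_0}(\xi_0)|\le c\,r_N,\ \zeta>T\bigr)=0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate is $(\log N)^{-\alpha/(2\alpha+4)}$ for $d=2$ and $N^{-\alpha/(2\alpha+5)}$ for $d=3$, so recovery in the plane is exact but slow. Heuristically, the modes $|k|\le N$ show the field $\partial_xf(X,Y)$ in white noise of level $\Lambda_N^{-1/2}$. The rate $r_N$ is the usual one for a function of smoothness $\alpha$ in parabolic dimension $d+2$.
\end{remark}

Finally, let $d=2$ and $\gamma=0$, which is the case of space-time white noise. Then $\alpha=0$ and the nonlinearity has to be renormalised. Let $\bar Z$ now be the stationary solution of the linear equation, and for a polynomial $h$ put
\[
\wick{h(Z)}\;\coloneqq\sum_{r,s}\frac{\partial_x^r\partial_y^sh(R)}{r!\,s!}\,\wick{\bar X^r\bar Y^s},
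\]
where the colons on the right denote Wick products. Following \citet{DPD2003}, a solution of the Wick-ordered system is a process $Z=\bar Z+R$, defined up to a stopping time $\zeta$, where $R$ is adapted, continuous from $(0,\zeta)$ into $C^1$, and satisfies $\partial_tR^i=-\nu_iAR^i+\wick{F_i(Z)}$.

\begin{theorem}\label{thm:white}
Let $d=2$, $\gamma=0$ and $f(x,y)=a(x)+p(x)y$, where $a$, $p$ and $g$ are polynomials and $p$ is not constant. For every solution of the Wick-ordered system and every $T>0$, the restriction of $Y$ to $(0,T\wedge\zeta)$ is almost surely a measurable function of $X^T$.
\end{theorem}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
We use a kernel with compact support and begin with (i). Fix a countable base of relatively compact open sets $Q\subset(0,\infty)\times\T^d$. We claim that, almost surely, for every such $Q$ with closure in $(0,\zeta\wedge\tilde\zeta)\times\T^d$ and every $\iota\in\mathcal I$,
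\begin{align}
X=\tilde X\text{ on }Q\quad&\Longrightarrow\quad\partial_xf(Z)=\partial_x\tilde f(\tilde Z)\text{ on }Q,\label{eq:T1}\\
\nu=\tilde\nu\text{ and }\tilde Z=\iota(Z)\text{ on }Q\quad&\Longrightarrow\quad D\tilde F(\tilde Z)=\iota'\,DF(Z)\,\iota'\text{ on }Q.\label{eq:T2}
\end{align}
Indeed, let $\varphi\in C_c^\infty(Q)$ and let $j$ be large. The It\^o integral $D_j^{il}(\varphi)$ is a limit in probability of Riemann sums, and this convergence depends only on the law of $Z$. The sums involve only the restrictions of $Z^i$ and $Z^l$ to $Q$. They are bilinear in these fields and do not change when constants are added to them. Hence, almost surely on the event in \eqref{eq:T1}, the statistics $D_j^{11}(\varphi)$ of the two systems agree. On the event in \eqref{eq:T2}, the statistics $D_j^{il}(\varphi)$ agree up to the sign $\iota'_{ii}\iota'_{ll}$. The claim follows by applying Proposition~\ref{prop:jac} to a countable dense set of $\varphi$.

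Fix an outcome for which the claim holds and for which Proposition~\ref{prop:cov} holds for both solutions. Let $X=\tilde X$ on $O$. By \eqref{eq:T1}, the field $U\coloneqq\partial_xf(Z)$ equals $\partial_x\tilde f(\tilde Z)$ on $O$. Computing $[U,X]_0$ in both systems gives $\partial_x^2f(Z)=\partial_x^2\tilde f(\tilde Z)$ on $O$. Computing $[U,U]_\tau$ then gives
\begin{equation}\label{eq:mixed}
\rho(\nu,\tau)\bigl(\partial_x\partial_yf(Z)\bigr)^2=\rho(\tilde\nu,\tau)\bigl(\partial_x\partial_y\tilde f(\tilde Z)\bigr)^2\quad\text{on }O,\qquad\tau=0,1 .
\end{equation}
The analytic function $\partial_x\partial_yf$ has no zero of infinite order. By the last statement of Proposition~\ref{prop:cov}, the open set $O_1=O\cap\{\partial_x\partial_yf(Z)\ne0\}$ is dense in $O$. On $O_1$ both sides of \eqref{eq:mixed} are positive. Dividing the two identities shows that $\rho(\cdot,1)/\rho(\cdot,0)$ takes the same value at $\nu$ and $\tilde\nu$. Hence $\nu=\tilde\nu$.

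Fix a point of $O_1$ and let $z_0$ be the value of $Z$ there. Since $\partial_x\partial_y\tilde f(\tilde Z)\neq0$ at this point, we can solve $\partial_x\tilde f(X,\tilde Y)=\partial_xf(X,Y)$ for $\tilde Y$. The implicit function theorem and the continuity of the fields give $\tilde Y=\psi(Z)$ near the point, where $\psi\in C^\infty(\R^2)$ is analytic near $z_0$. In the second system we have $[\tilde Y,\tilde X]_0=0$ and $[\tilde Y,\tilde Y]_0=\rho(\nu,0)$. Computing these brackets in the first system gives
\[
\partial_x\psi(Z)=0,\qquad\bigl(\partial_y\psi(Z)\bigr)^2=1
\]
near the point. By Proposition~\ref{prop:cov}, $\partial_x\psi$ and $(\partial_y\psi)^2-1$ vanish to infinite order at $z_0$. Therefore $\psi(x,y)=\pm y+c$ near $z_0$, and $\tilde Z=\iota(Z)$ on a basic neighbourhood $Q$ for some $\iota\in\mathcal I$.

By \eqref{eq:T2}, the analytic map $D(\tilde F\circ\iota-\iota'F)$ vanishes at $Z(t,\xi)$ for all $(t,\xi)\in Q$. It thus has a zero of infinite order and vanishes identically. This proves (i).

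For (ii), let $Z$ and $\tilde Z$ be two copies of the same solution that have the same $X^T$ and are conditionally independent given $X^T$. By (i) and continuity, $Y^T=\tilde Y^T$ almost surely. The conditional law of $Y^T$ given $X^T$ is therefore a point mass. For (iii), note that two laws that are not mutually singular can be coupled so that $X^T=\tilde X^T$ with positive probability. We extend this to a coupling of $Z$ and $\tilde Z$ by means of the conditional laws and apply (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hidden}]
Let $B$ be the zero Fourier mode of $W^Y$ on $[0,T]$. It is a scalar Brownian motion independent of $X^\circ$. We prove that
\begin{equation}\label{eq:ac}
\Prob\bigl((X^T,B)\in\cdot\,,\ \zeta>T\bigr)\ll\Prob\bigl(((X^\circ)^T,B)\in\cdot\,\bigr).
\end{equation}
This implies both statements. Indeed, integrating \eqref{eq:Y} over $\T^d$ gives $B=\Phi(X^T,Y^T)$ on $\{\zeta>T\}$ for a measurable $\Phi$. The set $\{(x,b):b=\Phi(x,\Psi(x))\}$ is a null set for the right-hand side of \eqref{eq:ac}.

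\medskip\noindent\emph{Cases (a) and (c).} In case (a) put $\vartheta=0$. Let
\[
u_t=\mathbf 1_{\{t\le\zeta_M\}}A^\gamma\bigl(f(Z_t)-a(X_t)-\vartheta\bar Y_t\bigr).
\]
In case (a) the expression in parentheses lies in $C^\beta$ for all $\beta<2\gamma+1/2$. In case (c) it equals $\vartheta R^2_t$, which lies in $C^\beta$ for all $\beta<2\gamma+3-d/2$. In both cases Lemma~\ref{lem:reg} gives $\|u\|_2<\infty$ almost surely.

Let $W'=W^X+\int_0^\cdot u_tdt$. We apply Girsanov's theorem up to the time at which $\int_0^t\|u_s\|^2_{L^2}ds$ reaches $n$, and let $n\to\infty$. This shows that the law of $(W',W^Y)$ is absolutely continuous with respect to that of $(W^X,W^Y)$. On $\{\zeta_M>T\}$, the field $X$ solves \eqref{eq:auto} with $W^X$ replaced by $W'+\vartheta\int_0^\cdot A^\gamma\bar Y_tdt$.

It remains to check that $(W^X+\vartheta\int_0^\cdot A^\gamma\bar Y_tdt,B)$ and $(W^X,B)$ have equivalent laws. In the real Fourier basis the modes are independent. For the zero mode, we condition on $B$ and use the Cameron--Martin theorem. For $k\ne0$, the time derivative of the $k$-th mode is centred Gaussian with covariance operator $\mathrm{Id}+\vartheta^2C_k$ on $L^2(0,T)$. Here $C_k\geq0$ has a kernel bounded by $e^{-\nu\lambda_k|t-s|}/(2\nu\lambda_k)$. Hence
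\[
\sum_k\|C_k\|_{\mathrm{HS}}^2\le C\sum_k\lambda_k^{-3}<\infty\qquad\text{for }d\le5,
\]
and the Feldman--H\'ajek theorem \citep[Chapter 2]{DPZ2014} gives equivalence. Letting $M\to\infty$ proves \eqref{eq:ac}.

\medskip\noindent\emph{Case (b).} Here $2\gamma=\alpha$, and $q(Y)$ need not be a Cameron--Martin shift. We use the fact that the Cameron--Martin inner product of two replicas of $q(Y)$ is nevertheless finite. By localisation we may assume $a,q,g\in C_b^\infty$. Fix a non-integer $\beta\in(0,\alpha)$ with $\delta\coloneqq2\beta+\beta\wedge1-2\alpha>0$, and fix $\sigma\in(0,\beta\wedge1)$.

Under a reference measure $\Q$, let $X$ solve \eqref{eq:auto} and let $Y$ solve \eqref{eq:Y} with this $X$. For $n\in\mathbb N$ put
\[
u_n=A^\gamma S_{2^n}q(Y),\qquad L_n=\mathcal L(u_n),\qquad\mathcal L(u)\coloneqq\exp\Bigl(\int_0^T\langle u_t,dW_t^X\rangle-\tfrac12\|u\|_2^2\Bigr).
\]
The process $u_n$ is bounded. Under $\Prob_n=L_n\Q$, the pair $(X,Y)$ solves \eqref{eq:system} with $q(Y)$ replaced by $S_{2^n}q(Y)$. The operators $S_L$ are uniformly bounded on $C(\T^d)$ and on the H\"older spaces, and they converge strongly to the identity on $C(\T^d)$. By Gr\"onwall's inequality, the law of $(X^T,B)$ under $\Prob_n$ converges weakly to its law under $\Prob$. The proof of Lemma~\ref{lem:reg} applies uniformly in $n$, so the events
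\[
E_M=\Bigl\{\sup_{t\le T}\bigl(\|\bar Y_t\|_{C^\beta}+\|Y_t-\bar Y_t\|_{C^{\beta+2}}\bigr)\le M\Bigr\}
\]
satisfy $\epsilon_M\coloneqq\sup_n\Prob_n(E_M^c)\to0$ as $M\to\infty$.

We will show that for every $M$,
\begin{equation}\label{eq:second}
\Gamma_M\coloneqq\sup_n\E_\Q\Bigl[\E_\Q\bigl[L_n\mathbf 1_{E_M}\mid W^X,B\bigr]^2\Bigr]<\infty .
\end{equation}
Under $\Q$, the field $X$ is a function of $W^X$. So \eqref{eq:second} and the Cauchy--Schwarz inequality give, for Borel sets $H$,
\[
\Prob_n\bigl((X^T,B)\in H\bigr)\le\epsilon_M+\Gamma_M^{1/2}\,\Q\bigl((X^T,B)\in H\bigr)^{1/2}.
\]
For open $H$ the bound passes to $\Prob$ by weak convergence. It extends to Borel sets by outer regularity, and \eqref{eq:ac} follows.

To prove \eqref{eq:second}, take a copy of $W^Y$ that has the same zero mode $B$ and independent other modes. Let $Y',\bar Y',u_n',E_M'$ be built from this copy and the same $X$. The expectation in \eqref{eq:second} equals
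\begin{equation}\label{eq:replica}
\E_\Q\bigl[\mathcal L(u_n+u_n')\,e^{O_n}\mathbf 1_{E_M\cap E_M'}\bigr],\qquad O_n\coloneqq\int_0^T\bigl\langle A^\alpha S_{2^n}^2q(Y_t),q(Y_t')\bigr\rangle dt .
\end{equation}
We now bound $O_n$ on $E_M\cap E_M'$, with deterministic constants that depend on $M$ but not on $n$.

Since $|\lambda_k^\alpha-|k|^{2\alpha}|\le C\lambda_k^{\alpha-1}$ and $\beta>\alpha-1$, replacing $A^\alpha$ by $(-\Delta)^\alpha$ changes $O_n$ by at most $C$. Define a kernel by $\hat K(\omega)=|\omega|^{2\alpha}(\hat\kappa(\omega)^2-\hat\kappa(2\omega)^2)$. Let $K'$ be a kernel whose Fourier transform is supported in an annulus and equals one on the support of $\hat K$. Telescoping $\hat\kappa(2^{-n}k)^2$ gives
\[
|O_n|\le C+\sum_{j=1}^n|o_j|,\qquad o_j\coloneqq2^{2\alpha j}\iint K_jq(Y)\,K_j'q(Y').
\]
By Lemma~\ref{lem:lin} and the bound on $Y-\bar Y$, we have $K_jq(Y)=\partial_yq(Y)K_j\bar Y+O(2^{-j(\beta+\beta\wedge1)})$. The main term is $O(2^{-j\beta})$, and the same expansion holds for the replica. Hence
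\[
o_j=\iint\partial_yq(Y)\,\partial_yq(Y')\,\chi_j+O(2^{-j\delta}),\qquad\chi_j\coloneqq2^{2\alpha j}K_j\bar Y\,K_j'\bar Y' .
\]
The weight in front of $\chi_j$ is bounded in $H^\sigma$, uniformly in time. Consequently, for every $j_0$,
\begin{equation}\label{eq:overlap}
|O_n|\le C_{M,j_0}+C_M\sum_{j>j_0}U_j,\qquad U_j\coloneqq\Bigl(\int_0^T\|\chi_j(t)\|_{H^{-\sigma}}^2dt\Bigr)^{1/2}.
\end{equation}

The fields $2^{\alpha j}K_j\bar Y_t$ and $2^{\alpha j}K'_j\bar Y'_t$ are independent, because the kernels remove the zero mode. They are centred, Gaussian and stationary in space. Each has $O(4^j)$ non-zero Fourier coefficients, of variance $O(4^{-j})$. Therefore every Fourier coefficient of $\chi_j(t)$ has second moment $O(4^{-j})$, and it vanishes unless $|k|\le C2^j$. As $\sigma<1$,
\[
\E_\Q[U_j^2]\le C4^{-j}\sum_{|k|\le C2^j}\lambda_k^{-\sigma}\le C2^{-2j\sigma}.
\]
The variable $U_j$ is the norm of a Hilbert space valued element of the second Wiener chaos. Hypercontractivity \citep[Chapter 5]{Janson1997} gives $\|U_j\|_{L^p}\le(p-1)\|U_j\|_{L^2}$ for $p\ge2$. Hence $\|\sum_{j>j_0}U_j\|_{L^p}\le Cp2^{-j_0\sigma}$, and $\exp(C_M\sum_{j>j_0}U_j)$ is integrable once $j_0$ is large.

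The right-hand side of \eqref{eq:overlap} depends only on the two hidden noises. Conditionally on them, $W^X$ is still a cylindrical Brownian motion, so $\mathcal L(u_n+u_n')$ has conditional expectation one. Thus \eqref{eq:replica} is bounded uniformly in $n$, which proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Since $\Prob(\zeta_M\le T<\zeta)\to0$ as $M\to\infty$, localisation allows us to assume $F\in C_b^\infty$ in all moment bounds and in the proof of (ii). Put $\varepsilon=\Lambda_N^{-1/(2\alpha+d+2)}$. Then
\begin{equation}\label{eq:balance}
r_N=\varepsilon^\alpha=\Lambda_N^{-1/2}\varepsilon^{-(d+2)/2}.
\end{equation}

\noindent\emph{Proof of (i).} Choose a kernel with $\hat K$ supported in the unit ball, so that $\hat D^{11}_N$ uses only the observed modes. Let
\[
\varphi(t,\xi)=\varepsilon^{-d-2}\varphi_0\bigl((t-t_0)/\varepsilon^2,(\xi-\xi_0)/\varepsilon\bigr),
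\]
where $\varphi_0$ is a smooth probability density with compact support in $(-1,0)\times\R^d$. Write $Z_*=Z_{t_0}(\xi_0)$.

Taylor's formula and \eqref{eq:holder} give $K_jf(Z)=\nabla f(Z)\cdot K_jZ+O(2^{-2\alpha j})$ in every $L^p(\Prob)$, uniformly in $(t,\xi)$. In the same sense, $K_jZ=K_j\bar Z+O(2^{-2\alpha j})$ by Lemma~\ref{lem:reg}, and $\nabla f(Z)=\nabla f(Z_*)+O(\varepsilon^\alpha)$ on the support of $\varphi$. Together with Lemma~\ref{lem:gauss}, this yields
\[
\E\Bigl|\frac{2^{2\alpha j}}{\rho_j(1,0)}\iint\varphi\,K_jX\,K_jf(Z)-\partial_xf(Z_*)\Bigr|\le C\bigl(2^{-\alpha j}+\varepsilon^\alpha+(2^j\varepsilon)^{-(d+2)/2}\bigr).
\]
For $j\in\mathcal J_N$ we have $2^{-j}\le C\varepsilon$ and $2^{-j(d+2)}\le C\Lambda_N^{-1}$. By \eqref{eq:decomp}, \eqref{eq:mart} and \eqref{eq:balance},
\[
\E\bigl|\hat D_N^{11}(\varphi)-\partial_xf(Z_*)\bigr|\le Cr_N .
\]
By \eqref{eq:holder}, the statistic $\hat X_N=S_{N/2}X_{t_0}(\xi_0)$ satisfies $\E|\hat X_N-X_{t_0}(\xi_0)|\le CN^{-\alpha}\le Cr_N$.

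For the original $F$, both errors are therefore $O_\Prob(r_N)$ on $\{\zeta>T\}$. The map $(x,y)\mapsto(x,\partial_xf(x,y))$ is a diffeomorphism from $I\times\R$ onto an open set. Let $\hat Y_N$ be the second coordinate of the preimage of $(\hat X_N,\hat D^{11}_N(\varphi))$, and let $\hat Y_N=0$ if there is no preimage. The inverse map is locally Lipschitz, and (i) follows.

\medskip\noindent\emph{Proof of (ii).} We perturb the noise so that $Y$ moves while the data stay fixed. Let $h(t,\xi)=h_0((t-t_0)/\varepsilon^2,(\xi-\xi_0)/\varepsilon)$, where $h_0\in C_c^\infty(\R^{1+d})$, $0\le h_0\le1$ and $h_0(0)=1$. We take $N$ large, so that $h$ vanishes near $t=0$. For $s\in[0,1]$ and $e_2=(0,1)$, let $V$ be the adapted solution of the Lipschitz equation
\[
\partial_tV^i=-\nu_iAV^i+(1-S_N)G^i,\quad V_0=0,\qquad G\coloneqq F(Z+she_2+V)-F(Z).
\]
Then $Z^{(s)}\coloneqq Z+she_2+V$ solves \eqref{eq:system} with $W$ replaced by $W+\int_0^\cdot u_tdt$, where
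\[
u=A^\gamma\bigl(s(\partial_th+\nu Ah)e_2-S_NG\bigr).
\]
The field $V$ has no modes with $|k|\le N$, so $Z^{(s)}$ and $Z$ produce the same data.

We have $\|(1-S_N)w\|_\infty\le CN^{-1}\|\nabla w\|_\infty$ and $\|\nabla e^{-\nu_itA}w\|_\infty\le Ct^{-1/2}\|w\|_\infty$. Hence $\|V\|_\infty\le CN^{-1}(s+\|V\|_\infty)$, and for large $N$,
\begin{equation}\label{eq:Vsup}
\|V\|_\infty\le Cs/N .
\end{equation}

We claim that
\begin{equation}\label{eq:cost}
\E\|u\|_2^2\le Cs^2r_N^{-2}.
\end{equation}
Write $G=G_1+G_2$ with $G_1=F(Z+she_2)-F(Z)$, so that $|G_1|\le Csh$ and $|G_2|\le C|V|$. Let $\Pi_L$ be the projection onto the modes $|k|>L$. Solving for $V$ mode by mode gives $\|V\|_2\le CN^{-2}\|\Pi_NG\|_2$. Thus $\|G_2\|_2\le CN^{-2}(\|\Pi_NG_1\|_2+\|G_2\|_2)$, and for large $N$,
\begin{equation}\label{eq:G2}
\|G_2\|_2\le\|\Pi_NG_1\|_2 .
\end{equation}

To estimate $G_1$, fix an integer $m>2\gamma$, suppress the time variable and set $\Phi_z(\xi)=F(z+sh(\xi)e_2)-F(z)$. Then
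\[
(S_LG_1-G_1)(\xi)=\int\kappa_L(\eta)\bigl(\Phi_{Z(\xi-\eta)}-\Phi_{Z(\xi)}\bigr)(\xi-\eta)\,d\eta+(S_L\Phi_z-\Phi_z)(\xi)\big|_{z=Z(\xi)} .
\]
The difference under the integral is at most $Csh(\xi-\eta)|Z(\xi-\eta)-Z(\xi)|$. By \eqref{eq:holder} and Minkowski's inequality, the first term has norm at most $Cs\varepsilon^{(d+2)/2}L^{-\alpha}$ in $L^2(\Prob\otimes dt\otimes d\xi)$. For the second term, $|\nabla^m\Phi_z|\le Cs\varepsilon^{-m}\mathbf 1_{\operatorname{supp}h}$ uniformly in $z$. By Taylor's formula, this term is at most
\[
Cs\varepsilon^{-m}\int|\kappa_L(\eta)||\eta|^m\int_0^1\mathbf 1_{\operatorname{supp}h}(\xi-\theta\eta)\,d\theta\,d\eta ,
\]
which has norm at most $Cs\varepsilon^{(d+2)/2}(L\varepsilon)^{-m}$. We also have $\|G_1\|_2\le Cs\varepsilon^{(d+2)/2}$ and $\|\Pi_LG_1\|_2\le\|G_1-S_{L/2}G_1\|_2$. Altogether, for $L\ge1$,
\begin{equation}\label{eq:tail}
\E\|\Pi_LG_1\|_2^2\le Cs^2\varepsilon^{d+2}\bigl(L^{-2\alpha}+\min\{1,(L\varepsilon)^{-2m}\}\bigr).
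\end{equation}

We multiply \eqref{eq:tail} by $L^{4\gamma}$ and sum over dyadic $L\le2N$. Since $4\gamma-2\alpha=d-2$ and $\gamma>0$, this gives
\[
\E\|A^\gamma S_NG_1\|_2^2\le Cs^2\varepsilon^{d+2}(\Lambda_N+\varepsilon^{-4\gamma}).
\]
By \eqref{eq:G2}, $\|A^\gamma S_NG_2\|^2_2\le CN^{4\gamma}\|\Pi_NG_1\|_2^2$, and \eqref{eq:tail} with $L=N$ gives the same bound for its expectation. By scaling and interpolation, $\|A^\gamma(\partial_th+\nu Ah)\|_2^2\le C\varepsilon^{d-2-4\gamma}=C\varepsilon^{-2\alpha}$. In view of \eqref{eq:balance}, these three bounds prove \eqref{eq:cost}.

The process $u$ is adapted and bounded. By Girsanov's theorem and Pinsker's inequality, the laws of $Z^{(s)}$ and $Z$ are at total variation distance at most $\frac12(\E\|u\|_2^2)^{1/2}\le Cs/r_N$.

Fix $c>0$ and $n\in\mathbb N$, and put $s_l=4lcr_N$ for $0\le l<n$. By \eqref{eq:Vsup}, for large $N$ the numbers $Y^{(s_l)}_{t_0}(\xi_0)$ are more than $2cr_N$ apart. An estimator $\hat Y\in\mathcal E_N$ takes the same value on all the fields $Z^{(s_l)}$, so it is within $cr_N$ of at most one of these numbers. Averaging over $l$ yields
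\[
\Prob\bigl(|\hat Y-Y_{t_0}(\xi_0)|\le cr_N\bigr)\le\frac1n\sum_{l<n}\Prob\bigl(|\hat Y-Y^{(s_l)}_{t_0}(\xi_0)|\le cr_N\bigr)+Cnc\le\frac1n+Cnc .
\]
We let $N\to\infty$, then $c\to0$, and finally $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
We test the equation against a Wick power of $X$. Statistics built from Wick powers are used by \citet{HKN2024} to prove singularity of laws.

Let $p$ have degree $n\ge1$ and leading coefficient $p_n$. A subscript $\delta$ on a field denotes smoothing by $e^{-\delta A}$. Put
\[
b_\delta=(2\pi)^{-2}\sum_k\frac{e^{-\delta\lambda_k}}{2\lambda_k},
\]
which tends to infinity as $\delta\to0$. This is the covariance of $\bar X_\delta$ and $\bar X$ at the same point, and $\bar X_\delta$ has variance $b_{2\delta}\le b_\delta$. Let $H_r$ be the monic Hermite polynomials for the variance $b_{2\delta}$. Then
\begin{equation}\label{eq:hermite}
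H_n(X_\delta)=\sum_{r\le n}\binom nr(R^1_\delta)^{n-r}\,\wick{\bar X_\delta^r}.
\end{equation}
The same expansion shows that $\wick{X^r}$ is the limit of $H_r(X_\delta)$, so $\wick{a(X)}$ is a functional of $X$.

Fix $t_1\le T$ and $\varphi\in C_c^\infty((0,t_1)\times\T^2)$, and work on $\{\zeta>t_1\}$. The statistic
\[
D_\delta\coloneqq\int\bigl\langle\varphi H_n(X_\delta),\,dX+(AX-\wick{a(X)})dt\bigr\rangle
=\int\langle\varphi H_n(X_\delta),dW^X\rangle+\int\bigl\langle\varphi H_n(X_\delta),\wick{p(X)Y}\bigr\rangle dt
\]
is a functional of $X^T$. By \eqref{eq:hermite}, the stochastic integral has quadratic variation $O_\Prob(b_\delta^n)$, so it is $O_\Prob(b_\delta^{n/2})$. In the last term we insert \eqref{eq:hermite}, the definition of $\wick{p(X)Y}$, and the product formula
\[
\wick{\bar X_\delta^r}\;\wick{\bar X^{r'}\bar Y^s}\;=\sum_{l\le r\wedge r'}l!\binom rl\binom{r'}l\,b_\delta^l\;\wick{\bar X_\delta^{r-l}\bar X^{r'-l}\bar Y^s},\qquad r,r'\le n,\quad s\le1 .
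\]

The Wick products on the right are bounded in $L^2(\Prob;H^{-1})$, uniformly in $\delta$ and $t$. Indeed, the second moments of their Fourier coefficients are bounded by a constant times the Fourier coefficients of a power of the Green function of $A$. Every such power lies in $L^2(\T^2)$, and $(\lambda_k^{-1})$ is square summable. These products are paired with $\varphi$ times polynomials in $R$ and $R_\delta$, and those factors are almost surely bounded in $C^1$.

The terms with $l<n$ are therefore $O_\Prob(b_\delta^{n-1})$. The terms with $l=n$ have $r=r'=n$ and add up to $n!\,p_nb_\delta^n\int\langle\varphi,\bar Y+R^2\rangle dt$. Hence
\[
\frac{D_\delta}{n!\,p_nb_\delta^n}\to\int\langle\varphi_t,Y_t\rangle dt\quad\text{in probability on }\{\zeta>t_1\}.
\]
Countably many pairs $(t_1,\varphi)$ determine $Y$ on $(0,T\wedge\zeta)$.
\end{proof}

\section{Perspectives}\label{sec:perspectives}

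The dichotomy of Corollary~\ref{cor:plane} is proved only in the plane. For $3\le d\le5$, Theorem~\ref{thm:hidden} covers additive reaction terms that are linear in $y$. We expect its conclusion for all additive $f$ in these dimensions, but our bound on the overlap \eqref{eq:replica} uses that $\Lambda_N$ diverges only logarithmically. We have also not determined the optimal rate for $\alpha\ge1$, or the rates at which $\nu$ and $F$ can be estimated from finitely many modes.

The proofs of Propositions~\ref{prop:cov} and~\ref{prop:jac} do not use that there are only two species. In a larger network, $X$ reveals $\partial_xf(Z)$, and repeated covariation with $X$ reveals $\partial_x^rf(Z)$ for all $r\ge1$. A species that has been recovered can then be treated as observed. This suggests a description of the recoverable species in terms of the reaction graph, which would indicate which species an experiment should measure.

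Finally, our lower bound concerns limited spatial resolution in the absence of measurement errors. It would be useful to know the optimal rate when the data are also sampled in time and corrupted by noise.

\appendix
\section{Appendix}\label{sec:appendix}

The Fourier modes of $\bar Z^i$ are Ornstein--Uhlenbeck processes started at zero. The $k$-th mode has covariance
\begin{equation}\label{eq:ou}
c_k(t,s)=\frac{e^{-\nu_i\lambda_k|t-s|}-e^{-\nu_i\lambda_k(t+s)}}{2\nu_i\lambda_k^{2\gamma+1}} .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:reg}}]
By \eqref{eq:ou}, for every multi-index $\mu$ with $|\mu|<\alpha$,
\[
\E|\partial^\mu\bar Z_t(\xi)-\partial^\mu\bar Z_s(\eta)|^2\le C\sum_k\lambda_k^{|\mu|-\alpha-d/2}\min\bigl\{1,\lambda_k(|t-s|+|\xi-\eta|^2)\bigr\}.
\]
The sum is at most $C(|t-s|+|\xi-\eta|^2)^\theta$ whenever $0<\theta<1$ and $\theta\le\alpha-|\mu|$. Gaussianity and Kolmogorov's criterion give the moment bound for $\bar Z$. They also give \eqref{eq:holder} with $\bar Z$ in place of $Z$.

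For $0\le b\le b'<b+2$ we have $\|e^{-tA}w\|_{C^{b'}}\le Ct^{-(b'-b)/2}\|w\|_{C^b}$. The mild form of \eqref{eq:split} therefore gives
\[
\sup_{t\le T}\|R_t\|_{C^{b'}}\le C\bigl(1+\sup_{t\le T}\|F(Z_t)\|_{C^b}\bigr).
\]
Since $F\in C_b^\infty$, the norm $\|F(Z_t)\|_{C^b}$ is bounded by a polynomial in $\|Z_t\|_{C^b}$, and by a constant if $b=0$. Starting from $b=0$, finitely many iterations with $b<\alpha$ give the moment bound for $R$.

The case $b=0$ shows that $R$ is Lipschitz in space with a deterministic constant. Hence $\|R_t-R_s\|_\infty\le C|t-s|^{1/2}$ by the mild form. This completes the proof of \eqref{eq:holder}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Put $\beta'=\beta+\beta\wedge1$. Fix $\xi$ and let $\tilde h(z)=h(z)-\nabla h(u(\xi))\cdot z$. We have to bound $K_j\tilde h(u)(\xi)$.

Let $P$ be the Taylor polynomial of degree $\lfloor\beta\rfloor$ of $\eta\mapsto u(\xi+\eta)$ at zero. For $|\eta|\le1$ we have $|u(\xi+\eta)-P(\eta)|\le C|\eta|^\beta$. Both points lie within $C|\eta|^{\beta\wedge1}$ of $u(\xi)$, where $\nabla\tilde h$ vanishes. Hence $\tilde h(u(\xi+\eta))=\tilde h(P(\eta))+O(|\eta|^{\beta'})$. The smooth function $\tilde h\circ P$ agrees with its Taylor polynomial $P_1$ of degree $\lfloor\beta'\rfloor$ up to the same error. Thus
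\[
|\tilde h(u(\xi+\eta))-P_1(\eta)|\le C|\eta|^{\beta'}
\]
for $|\eta|\le1$. The bound also holds for $|\eta|>1$, because $u$ is bounded. The kernel annihilates $P_1$, and integrating against $2^{jd}K(2^j\eta)$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gauss}}]
By \eqref{eq:ou}, $\E[(K_j\bar Z^i_t(\xi))^2]\le2^{-2\alpha j}\rho_j(\nu_i,0)$. The first exponential in \eqref{eq:ou} contributes exactly $\delta_{il}\rho_j(\nu_i,\tau)$ to $\E\chi_j^{il\tau}$. Since $|\hat K(\omega)|\le C|\omega|^{\alpha+d+2}$, the second contributes $O(2^{-2j(d+2)})$ for $t\ge t_1$.

Let $\Sigma(t,\xi;s,\eta)$ be the covariance function of $2^{\alpha j}K_j\bar Z^i$. By Parseval's identity and \eqref{eq:ou},
\[
\iint\Sigma(t,\xi;s,\eta)^2ds\,d\eta\le C2^{4\alpha j}\sum_k\hat K(2^{-j}k)^4\lambda_k^{-4\gamma-3}\le C2^{-j(d+2)},
\]
where we used $8\gamma+6=4\alpha+2d+2$. By Isserlis's formula, the covariance function of $\chi_j^{il\tau}$ is a sum of at most two products of two such functions, with shifted times. By the Cauchy--Schwarz inequality, its absolute integral in one space-time variable is $O(2^{-j(d+2)})$, uniformly in the other. Schur's test now bounds the variance of $\iint\varphi\chi_j^{il\tau}$ by $C2^{-j(d+2)}\|\varphi\|_2^2$.
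\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cov}}]
Using countably many localisations, we may assume $F\in C_b^\infty$. By Lemma~\ref{lem:gauss} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:weak}
\iint\varphi\chi_j^{il\tau}\to\delta_{il}\rho(\nu_i,\tau)\iint\varphi
\end{equation}
for all $\varphi$ in a given countable subset of $C_c((0,\infty)\times\T^d)$. We choose this subset so that, for each $n$, it contains a dense subset of the functions supported in $[1/n,n]\times\T^d$ and a non-negative function that equals one there.

The case $i=l$, $\tau=0$ shows that $2^{\alpha j}K_j\bar Z$ is bounded in $L^2_{\mathrm{loc}}$. Hence each $\chi_j^{il\tau}$ is bounded in $L^1_{\mathrm{loc}}$. On the same event, \eqref{eq:weak} therefore holds for every $\varphi\in C_c$, including those that depend on the outcome.

Choose a non-integer $\beta<\alpha$ with $\beta+\beta\wedge1>\alpha$. On the event where the norms in Lemma~\ref{lem:reg} are finite for all $T$, Lemma~\ref{lem:lin} gives
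\[
K_jh(Z)=\nabla h(Z)\cdot K_j\bar Z+o(2^{-\alpha j})
\]
for every smooth $h$, locally uniformly in $(t,\xi)$. Also $\nabla h_2(Z_{t-\tau4^{-j}})\to\nabla h_2(Z_t)$ locally uniformly. The formula for the bracket follows by applying \eqref{eq:weak} to the test functions $\varphi\,\partial_ih_1(Z)\partial_lh_2(Z)$.

For the last statement we include a kernel with compact support in the choice of the event. If $h(Z)=0$ on an open set, then $\rho(\nu_i,0)\partial_ih(Z)=[h(Z),Z^i]_0=0$ on that set for $i=1,2$. Induction completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:jac}}]
Let $F\in C_b^\infty$ and $w_j=2^{2\alpha j}\rho_j(\nu_l,0)^{-1}\varphi K_jZ^l$. Then $M_j^{il}(\varphi)=\int_0^T\langle A^{-\gamma}K_jw_j,dW^i\rangle$. Lemmas~\ref{lem:reg} and~\ref{lem:gauss} give $\E\|w_j\|_2^2\le C2^{2\alpha j}\|\varphi\|_2^2$.

Since $|\omega|^{-4\gamma}\hat K(\omega)^2\le C\min\{|\omega|,|\omega|^{-1}\}$, we have
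\[
\sup_k\sum_j2^{4\gamma j}\lambda_k^{-2\gamma}\hat K(2^{-j}k)^2<\infty .
\]
We apply It\^o's isometry, and then the Cauchy--Schwarz inequality in $j$ for each Fourier mode, to obtain
\[
\E\Bigl[\Bigl(\sum_{j\in\mathcal J_N}M_j^{il}(\varphi)\Bigr)^2\Bigr]\le C\sum_{j\in\mathcal J_N}2^{-4\gamma j}\E\|w_j\|_2^2\le C\|\varphi\|_2^2\sum_{j\in\mathcal J_N}2^{-j(d-2)} .
\]
Dividing by $|\mathcal J_N|^2$ gives \eqref{eq:mart}, both for $d=2$ and for $d\ge3$.

Along $N=2^{n^2}$ the bounds are summable, so $\hat M^{il}_N(\varphi)\to0$ almost surely. By Proposition~\ref{prop:cov}, the first term in \eqref{eq:decomp} converges almost surely to
\[
\frac1{\rho(\nu_l,0)}\iint\varphi\,[Z^l,F_i(Z)]_0=\iint\varphi\,\partial_lF_i(Z),
\]
and so does its average over $\mathcal J_N$. The case of a general smooth $F$ follows by localisation.
\end{proof}

\end{document}
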